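# Convergence Rates of Gaussian Kernel Classifiers with Fixed Regularization: the Price of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Vert and Vert proved that Gaussian kernel classifiers with a convex loss can be Bayes-consistent when the bandwidth σ shrinks and the regularization parameter λ stays fixed. We show that, when only the Bayes classifier is assumed regular, their rate is limited by convexity rather than by the fixed regularization. We work in dimension $d\ge2$, with a marginal density bounded above and below on the unit cube.

Truncate a nonincreasing calibrated convex loss at its value at 0, as in the ramp loss, and fix any λ. Once $n\sigma^d$ exceeds a large multiple of $\log n$ ($\log^3n$ if $d=2$), the expected excess error of a global minimizer is at most a constant times the $L_1$ modulus of continuity of the Bayes classifier at scale σ. There is no estimation term. For a modulus with exponent β, this gives the minimax rate $n^{-\beta/d}$ up to logarithms.

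In contrast, under a noise exponent $q<\infty$, no nonnegative calibrated convex loss whose derivative is Hölder at 0 has a worst-case rate better than $n^{-\beta/(d+2\beta/(q+1))}$, up to logarithms. This holds even with an offset and any data-dependent choice of $\sigma\in[n^{-1/d},1]$ and of λ with $|\log\lambda|\le\log^2n$. The hinge loss with a large enough fixed λ attains this slower exponent.

**Keywords:** Regularization, Gaussian kernel, Ramp loss, Lower bounds, Random field Ising model.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$. We are interested in the classification error of the sign of

$$\hat f\in\arg\min_{f\in\mathcal H_\sigma}\widehat R(f),\qquad \widehat R(f)=\frac1n\sum_{i=1}^n\phi(Y_if(X_i))+\lambda\|f\|^2_{\mathcal H_\sigma}.\tag{1}$$

Here φ is a loss function and $\mathcal H_\sigma$ is the reproducing kernel Hilbert space (RKHS) of $k_\sigma(x-x')$, where

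$$k_\sigma(x)=(\sqrt{2\pi}\sigma)^{-d}\exp(-|x|^2/2\sigma^2).$$

Most known rates for (1) concern convex losses and a vanishing λ (Steinwart and Scovel, 2007; Xiang and Zhou, 2009; see Blaschzyk and Steinwart, 2022, for a localized variant). Vert and Vert (2005) showed that λ may be held fixed. Their bound balances an estimation term, which grows polynomially as σ decreases, against an approximation term measured by an $L_1$ modulus of continuity. In their Remark 25 they also observe that a fixed penalty changes which losses are calibrated. The function $\min(e^u,e^{-2u})$ is calibrated for their regularized risk, but not in the usual sense. Since it is not convex, their convergence theorems do not apply to it.

Our main contribution is to show that this loss, the ramp loss, and others with the same shape remove the estimation term altogether, at every fixed λ (Theorem 2). We assume $d\ge2$ and a density bounded above and below on a cube, and we require a polylogarithmic number of points per kernel window. The resulting rate is minimax up to logarithms over classes defined by the modulus of the Bayes classifier (Corollary 4). On the same classes we determine the best exponent available to convex losses, under a mild regularity condition at 0 and over a wide range of $(\lambda,\sigma)$ (Theorems 6 and 7). It is strictly worse, and it is already attained with a fixed λ.

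The reason for the gap is the following. With a convex loss, the prediction at a point is essentially determined by the data within distance $\sigma\,\mathrm{polylog}(n)$. One bandwidth must then both resolve the decision boundary and average out the label noise. With a truncated loss, each sign change of $\hat f$ has a cost proportional to its area. This lets the minimizer pool labels over distances much larger than σ.

The rate $n^{-1/d}$ for boundary estimation is classical (Korostelev and Tsybakov, 1993), and dyadic trees reach it up to a logarithm (Scott and Nowak, 2006). Explicit total variation penalties have been studied in classification by García Trillos and Murray (2017) and in denoising by Hütter and Rigollet (2016). Truncated losses were proposed by Shen et al. (2003) and Wu and Liu (2007). A recent analysis of nonconvex losses with Gaussian kernels uses a vanishing λ and obtains rates slower than $n^{-1/3}$ under a geometric noise condition (Wang, 2026). Convex losses are known to fail on restricted linear models (Long and Servedio, 2010; Ben-David et al., 2012). To our knowledge, neither the disappearance of the estimation term nor a polynomial separation between convex and truncated losses in (1) was known.

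Two ideas in the proof of Theorem 2 come from the random field Ising model. Flipping the noise together with the signs is due to Ding and Zhuang (2021), and the multiscale coarse-graining is due to Fisher et al. (1984). The distribution in our lower bound combines the two sources of slow rates discussed by Blaschzyk and Steinwart (2018).

Section 2 states the results, and Section 3 collects facts about the Gaussian kernel. Section 4 proves the main theorem, apart from a bound on the sample error which is proved in Section 5. Section 6 derives the rates, Section 7 proves the lower bound for convex losses, and Section 8 treats the hinge and ramp losses.

## 2. Notations and Main Results

Throughout, $d\ge2$ and $\mathcal X=[0,1]^d$. The density ρ of $X$ vanishes outside $\mathcal X$ and satisfies $m\le\rho\le M$ on $\mathcal X$, where $0<m\le1\le M$. We write $\eta(x)=P(Y=1\mid X=x)$ and set $\operatorname{sign}(0)=1$.

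A *classifier* is a measurable function $s$ with values in $\{-1,1\}$ on $\mathcal X$, extended by 0 outside $\mathcal X$. The Bayes classifier $s^*$ equals $\operatorname{sign}(2\eta-1)$ on $\mathcal X$. The excess error of $s$ over the Bayes risk is

$$\mathcal E(s)=\int_{\mathcal X}|2\eta-1|\,1_{\{s\ne s^*\}}\,\rho ,$$

and $\mathcal E(f)$ stands for $\mathcal E(\operatorname{sign}f)$. The $L_1$ modulus of continuity is

$$\omega(s,u)=\sup_{|z|\le u}\|s(\cdot+z)-s\|_{L_1}.$$

For a classifier $s$, $\sigma\le1$ and $a>0$,

$$\omega(s,\sigma)\ge2\sigma,\qquad\int k_{a\sigma}(z)\,\|s(\cdot+z)-s\|_{L_1}\,dz\le(1+a\sqrt d)\,\omega(s,\sigma).\tag{2}$$

The first inequality comes from the boundary of the cube. The second follows from the subadditivity bound $\omega(s,|z|)\le(1+|z|/\sigma)\omega(s,\sigma)$.

**Definition 1 (Peaked loss)** *A Lipschitz function $\phi:\mathbb R\to\mathbb R$ is* peaked *if:*

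1. *it is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$;*
2. *$\phi(u)<\phi(-u)$ for all $u>0$;*
3. *it has a negative right derivative at 0.*

If φ is convex and nonincreasing with $\phi'(0)<0$, then $\min(\phi,\phi(0))$ is peaked. The hinge loss gives in this way the ramp loss $\min(1,(1-u)_+)$. The loss $\min(e^u,e^{-2u})$ is also peaked. For a Lipschitz loss, (1) has a solution by the representer theorem and coercivity. We let $\hat f$ be any measurable choice of a global minimizer.

Set $\Lambda_n=\log n$ if $d\ge3$, and $\Lambda_n=\log^3n$ if $d=2$.

**Theorem 2 (Main Result)** *Let φ be peaked and let $\lambda>0$. There is a constant $K$, depending only on $\phi,\lambda,d,m,M$, such that for all $n\ge3$ and $\sigma\le1$ with $n\sigma^d\ge K\Lambda_n$,*

$$\mathbb E\,\mathcal E(\hat f)\le K\inf_s\big\{\mathcal E(s)+\omega(s,\sigma)\big\},\tag{3}$$

*where the infimum is over all classifiers. In particular, $\mathbb E\,\mathcal E(\hat f)\le K\omega(s^*,\sigma)$.*

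Nothing is assumed about η. To turn (3) into rates, we use the following classes.

**Definition 3** *Fix $A_1\ge6\sqrt d$ and $A_2\ge2$. For $0<\beta\le1$ and $0\le q<\infty$, let $\mathcal P(\beta,q)$ be the set of distributions as above such that, for all $u>0$,*

$$\omega(s^*,u)\le A_1u^\beta,\qquad P(|2\eta(X)-1|\le u)\le(A_2u)^q.\tag{4}$$

For $\beta=1$, the first condition bounds the perimeter of the Bayes region. The second is Tsybakov's noise condition, and it is void for $q=0$.

**Corollary 4** *In Theorem 2, take $\sigma=(K\Lambda_n/n)^{1/d}$ with $n$ large. The following hold with constants $c,C>0$ independent of $n$.*

1. *Uniformly over $\mathcal P(\beta,q)$, we have $\mathbb E\,\mathcal E(\hat f)\le C(\Lambda_n/n)^{\beta/d}$. Every learning rule has worst-case expected excess error at least $cn^{-\beta/d}$ on this class.*
2. *Let $d=2$. If η is β-Hölder on $\mathcal X$ with $\beta\le1$, and satisfies the noise condition with $\beta q\le1$, then $\mathbb E\,\mathcal E(\hat f)\le C(\Lambda_n/n)^{\beta(q+1)/(2\beta+2)}$.*

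The exponent in the second part is the minimax exponent of Audibert and Tsybakov (2007). In both parts, neither λ nor σ depends on β or $q$.

We now turn to convex losses.

**Definition 5** *A convex function $\phi:\mathbb R\to[0,\infty)$ is* regular *if $\phi'(0)$ exists and is negative, and if $\phi(u)=\phi(0)+\phi'(0)u+O(|u|^{1+\kappa})$ near 0 for some $\kappa>0$.*

The hinge, squared hinge, least squares, logistic and exponential losses are regular. Let

$$\sigma_*=n^{-\frac{1}{d+2\beta/(q+1)}},\qquad r_n=\sigma_*^\beta=n^{-\frac{\beta}{d+2\beta/(q+1)}}.$$

The version of (1) *with offset* uses $f+b$ in the loss and in the prediction, where $b\in\mathbb R$ is not penalized.

**Theorem 6** *There are distributions $P_n\in\mathcal P(\beta,q)$ and a constant $K'=K'(d,q)$ such that the following holds for every regular convex loss. With probability tending to 1 over a sample of size $n$ from $P_n$, every solution of (1), with or without offset, has excess error at least*

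$$r_n(\log n)^{-K'},$$

*simultaneously for all $\sigma\in[n^{-1/d},1]$ and all λ with $|\log\lambda|\le\log^2n$.*

Because the bound is simultaneous, it applies to cross-validation and to oracle tuning within this range. It also shows that (3) is false for every regular convex loss. Its exponent cannot be improved:

**Theorem 7** *Take the hinge loss, a fixed $\lambda\ge M$ and $\sigma=\sigma_*$. Then $\mathbb E\,\mathcal E(\hat f)\le Cr_n(\log n)^{(q+1)/2}$ uniformly over $\mathcal P(\beta,q)$, for $n$ large.*

For example, take $d=2$, a Bayes region of bounded perimeter, and no noise condition. Up to logarithms, the best rate for regular convex losses is $n^{-1/4}$, while the ramp loss achieves $n^{-1/2}$. For $\lambda\ge M$, a ramp loss solution can be computed by one minimum cut, with high probability (Section 8.2). We do not claim that any of the logarithmic factors is optimal.

## 3. Some Properties of the Gaussian Kernel

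### 3.1 Convolution and Complex Extension

Let $p=k_{\sigma/\sqrt2}$, so that $p*p=k_\sigma$. By Lemma 12 of Vert and Vert (2005), every $g\in L_1\cap L_2$ satisfies

$$p*g\in\mathcal H_\sigma,\qquad\|p*g\|_{\mathcal H_\sigma}=\|g\|_{L_2}.\tag{5}$$

The kernel extends to an entire function on $\mathbb C^d$, with

$$|k_\sigma(x+iy)|=k_\sigma(x)\,e^{|y|^2/2\sigma^2}.\tag{6}$$

### 3.2 Zero Sets

For ε a negative power of 2, we call *ε-cubes* the closed dyadic subcubes of $[0,1]^d$ of side ε.

**Lemma 8** *Fix $C_0,T,a_0>0$. Let $\mathcal A$ be the set of entire functions $F$ on $\mathbb C^d$ that are real on $\mathbb R^d$ and satisfy*

$$|F(x+iy)|\le C_0e^{|y|^2},\qquad\max_{x\in\mathbb R^d,\,|x|\le2T}|F(x)|\ge a_0.$$

*For every $\gamma>0$ there is $\epsilon(\gamma)>0$ such that, for all dyadic $\epsilon\le\epsilon(\gamma)$ and all $F\in\mathcal A$:*

1. *the ε-cubes that contain a zero of $F$ have total volume less than γ;*
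2. *either $F$ has no zero in $[0,1]^d$, or $0<|F|<\gamma$ on some ε-cube.*

**Proof** By Montel's theorem, $\mathcal A$ is compact for locally uniform convergence. The set of $F\in\mathcal A$ with both properties at a given ε is open, and it grows as ε decreases. No $F\in\mathcal A$ is identically zero, so its real zero set is closed and Lebesgue-null. Hence each $F$ has both properties for ε small enough. These open sets therefore cover $\mathcal A$, and by compactness one of them equals $\mathcal A$. ■

### 3.3 A Decay Estimate

The next lemma is needed only in Section 7. Its proof uses exponential weights, in the manner of Combes and Thomas (1973).

**Lemma 9** *Let ν be a finitely supported signed measure of total variation at most $A$, and let $U=k_\sigma*\nu$. Let $R\ge1$ and $\epsilon\ge0$. Suppose that $U(y)\nu(\{y\})\le\epsilon|\nu(\{y\})|$ whenever $\|y-x\|_\infty<R\sigma$. Then*

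$$U(x)^2\le C_d\big(A\epsilon\sigma^{-d}+A^2\sigma^{-2d}e^{-R^{2/3}}\big).$$

**Proof** By translation and scaling, take $x=0$ and $\sigma=1$, and write $k=k_1$. Put $a=R^{-1/3}$, and let $v$ range over the $2d$ vectors $\pm ae_j$. Define

$$\pi(y)=\sum_ve^{v\cdot y}\ge e^{a\|y\|_\infty},\qquad\mu=\nu/\pi,\qquad d\mu_v=e^{v\cdot y/2}d\mu.$$

Each $\mu_v$ has total variation at most $A$. The hypothesis and the bound $|U|\le A$ give

$$\int U\,d\mu\le A\epsilon+A^2e^{-aR}.$$

Now substitute $\nu=\pi\mu$, symmetrize, and take Fourier transforms. With $c_d>0$ the Fourier normalization,

$$\int U\,d\mu=\sum_v\iint k(y-z)\cosh\frac{v\cdot(y-z)}2\,d\mu_v(y)\,d\mu_v(z)=c_d\,e^{a^2/8}\sum_v\int e^{-|\xi|^2/2}\cos\frac{v\cdot\xi}2\,|\hat\mu_v(\xi)|^2d\xi .$$

The cosine is at least $1/2$ for $|\xi|\le2/a$. Also $|\hat\mu_v|\le A$ and $\int_{|\xi|>2/a}e^{-|\xi|^2/2}d\xi\le C_de^{-1/a^2}$. Since $aR=a^{-2}=R^{2/3}$, we obtain

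$$\sum_v\|k*\mu_v\|^2_{\mathcal H_1}\le C_d\big(A\epsilon+A^2e^{-R^{2/3}}\big).$$

Finally, $U(0)=e^{a^2/8}\sum_v(k*\mu_v)(v/2)$, and the norm of $\mathcal H_1$ dominates the supremum norm. ■

## 4. Proof of Theorem 2

Let $L$ be the Lipschitz constant of φ, and let $h=2^{-J}$ satisfy $\sigma/2<h\le\sigma$. Divide $\mathcal X$ into closed dyadic *cells* of side $h$, and these into *subcells* of side $\epsilon h$. Almost surely, the $X_i$ are distinct and avoid the boundaries of the subcells. The dyadic number ε will be chosen at the end of the proof, and $K$ after it. Constants without a subscript ε depend only on $\phi,\lambda,d,m,M$.

We first separate the signal in the labels from the noise. Given the $X_i$, draw independent Bernoulli variables $I_i$ with means $|2\eta(X_i)-1|$, and independent uniform signs $\zeta_i$. Set

$$Y_i=s^*(X_i)\ \text{ if }I_i=1,\qquad Y_i=\zeta_i\ \text{ if }I_i=0.$$

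This produces the correct law.

Let Ω be the event that each subcell contains at most $2Mn(\epsilon h)^d$ points, and at least $\frac m4n(\epsilon h)^d$ points with each of the two values of $\zeta_i$. By Chernoff's bound, $\mathbb P(\Omega)\ge1-1/n$ if $K$ is large enough in terms of ε. On Ω, summing over cells gives, for each $a>0$,

$$\sup_x\frac1n\sum_ie^{-a|x-X_i|^2/\sigma^2}\le C(a)\,\sigma^d.\tag{7}$$

### 4.1 The Minimizer Is Bounded and Nowhere Uniformly Small

**Lemma 10** *There are constants $C_0,T,a_0,c_0>0$ such that, on Ω, $\hat f=p*\hat g$ with $\hat g\in L_1$ and $|\hat g|\le C_0$. Moreover, for every $x\in\mathcal X$,*

$$\max_{|y-x|\le T\sigma}|\hat f(y)|\ge a_0,\qquad(p*|\hat g|)(x)\ge c_0.$$

**Proof** By the representer theorem, $\hat f=\frac1{2\lambda n}\sum_i\alpha_ik_\sigma(\cdot-X_i)$. Choose $w\in\mathcal H_\sigma$ equal to 1 at $X_i$ and to 0 at the other sample points. For every real τ,

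$$0\le\widehat R(\hat f+\tau w)-\widehat R(\hat f)\le(L|\tau|+\alpha_i\tau)/n+\lambda\tau^2\|w\|_{\mathcal H_\sigma}^2.$$

Hence $|\alpha_i|\le L$. By (7), the function $\hat g=\frac1{2\lambda n}\sum_i\alpha_ip(\cdot-X_i)$ is bounded by a constant $C_0$.

Next take $w(y)=e^{-|y-x|^2/2\sigma^2}$, whose squared RKHS norm is $(\sqrt{2\pi}\sigma)^d$. For $v\ge0$, put

$$D(u,v)=\tfrac12[\phi(u+v)+\phi(u-v)]-\phi(u).$$

Comparing $\hat f$ with $\hat f\pm\tau w$ and averaging gives, for $\tau>0$,

$$0\le\frac1n\sum_iD\big(Y_i\hat f(X_i),\tau w(X_i)\big)+C\tau^2\sigma^d.$$

Let $T\ge\sqrt d$. For points farther than $T\sigma$ from $x$, use $D(u,v)\le Lv$ together with $w\le e^{-T^2/4}w^{1/2}$ and (7). For the other points, use $D(u,v)\le D(0,v)+2L|u|$. Since φ is peaked, $D(0,v)\le0$ for all $v$, and $D(0,v)\le-cv$ for small $v$. A cell containing $x$ holds at least $cn\sigma^d$ points, and $w\ge e^{-d/2}$ on it. Thus, for small τ,

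$$0\le-c\tau+C\tau^2+C\tau e^{-T^2/4}+CT^d\max_{|y-x|\le T\sigma}|\hat f(y)|.$$

Fixing τ small and $T$ large proves the first lower bound.

Let $y$ attain this maximum. The Cauchy–Schwarz inequality gives

$$a_0^2\le(p*|\hat g|)(y)^2\le(p*|\hat g|)(x)\,C_0\int\frac{p(y-z)^2}{p(x-z)}dz\le(p*|\hat g|)(x)\,C_0e^{2T^2},$$

which is the second lower bound. ■

Let $x_Q$ be the lower corner of a cell $Q$. By Lemma 10 and (6) applied to $p$, the function $z\mapsto\hat f(x_Q+hz)$ belongs, on Ω, to the family $\mathcal A$ of Lemma 8.

### 4.2 Decomposition of the Empirical Risk

For a classifier $s$, let $Z_i(s)=1$ if $I_i=1$, and $Z_i(s)=\zeta_is(X_i)$ if $I_i=0$. Define

$$\Phi(s)=\inf_{g\in L_1,\ 0\le g\le C_0}\Big\{\frac1n\sum_i\phi\big(Z_i(s)\,(p*g)(X_i)\big)+\lambda\|g\|_{L_2}^2\Big\},$$

$$\widehat{\mathcal E}(s)=\frac1n\#\{i:I_i=1,\ s(X_i)\ne s^*(X_i)\}.$$

We will use three facts about these quantities.

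- We have $Y_is(X_i)=Z_i(s)$, except at the indices counted by $\widehat{\mathcal E}(s)$. At those indices, $Y_is(X_i)=-1$ and $Z_i(s)=1$.
- Changing one $Z_i$ changes Φ by at most $2LC_0/n$.
- For a fixed $s$, $n\widehat{\mathcal E}(s)$ is binomial with parameters $n$ and $\mathcal E(s)$.

Let $\hat s$ be the classifier $\operatorname{sign}\hat f$, and let $\widehat B$ be the number of cells that contain a zero of $\hat f$.

**Lemma 11** *There are constants $c_1,\epsilon_1>0$ such that, if $\epsilon\le\epsilon_1$, then on Ω every classifier $s$ satisfies*

$$\Phi(\hat s)+c_1\big(\widehat{\mathcal E}(\hat s)+\widehat Bh^d\big)\le\widehat R(\hat f)\le\Phi(s)+\Gamma(s).\tag{8}$$

*Here $\Gamma(s)\ge0$, and $\mathbb E\,\Gamma(s)\le C(\mathcal E(s)+\omega(s,\sigma))$ for each fixed $s$.*

**Proof** Put $v_i=|\hat f(X_i)|$ and $u_i=(p*|\hat g|)(X_i)$. Then $v_i\le u_i$ and $c_0\le u_i\le C_0$. Taking $g=|\hat g|$ in the definition of Φ and using (5), we get

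$$\widehat R(\hat f)-\Phi(\hat s)\ge\frac1n\sum_i\Delta_i,\qquad\Delta_i=\phi\big(Y_i\hat s(X_i)v_i\big)-\phi\big(Z_i(\hat s)u_i\big).$$

If $Y_i\hat s(X_i)=Z_i(\hat s)$, then $\Delta_i\ge0$, because φ does not increase as one moves away from 0. Otherwise,

$$\Delta_i=\phi(-v_i)-\phi(u_i)\ge\min_{c_0\le u\le C_0}[\phi(-u)-\phi(u)]>0.$$

So all the $\Delta_i$ are nonnegative, and their mean is at least $c\,\widehat{\mathcal E}(\hat s)$.

Since $\phi(c_0)<\phi(0)$, we can choose $\gamma_1>0$ with $\phi(\gamma_1)>\phi(c_0)$. Let $\epsilon_1\le\epsilon(\gamma_1)$ be dyadic. By Lemma 8, each cell counted by $\widehat B$ contains a dyadic cube of side $\epsilon_1h$ on which $0<|\hat f|<\gamma_1$. The classifier $\hat s$ is constant on this cube. On Ω, at least $\frac m4n(\epsilon_1h)^d$ of its points have $\zeta_i=\hat s(X_i)$, and hence $Z_i(\hat s)=1$. For these points,

$$\Delta_i\ge\phi(v_i)-\phi(u_i)\ge\phi(\gamma_1)-\phi(c_0).$$

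The mean of the $\Delta_i$ is therefore also at least $c\widehat Bh^d$. Averaging the two bounds proves the left inequality in (8).

For the right inequality, take any $g$ allowed in the definition of Φ and let $f=p*(sg)$. By (5), $\|f\|_{\mathcal H_\sigma}\le\|g\|_{L_2}$. Moreover,

$$|f(x)-s(x)(p*g)(x)|\le C_0D_s(x),\qquad D_s(x)=\int p(z)\,|s(x-z)-s(x)|\,dz.$$

Use $\widehat R(\hat f)\le\widehat R(f)$ and take the infimum over $g$. This gives (8) with

$$\Gamma(s)=2LC_0\,\widehat{\mathcal E}(s)+\frac{LC_0}n\sum_iD_s(X_i).$$

The bound on $\mathbb E\,\Gamma(s)$ follows from (2). ■

### 4.3 End of the Proof

The gain from fitting the noise is contained in Φ, and the law of $\Phi(s)$ is the same for every fixed $s$. Only the fluctuations of Φ between classifiers matter, and the term $\widehat Bh^d$ will absorb them.

For an integer $B$, let $\mathcal S_0(B)$ be the set of classifiers that are constant on each cell and change sign across at most $2dB$ faces between cells. Let $\mathcal S(B)$ be the set of classifiers that are constant on each subcell and agree, outside at most $B$ cells, with a member of $\mathcal S_0(B)$. Values on the boundaries of subcells are ignored.

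**Lemma 12** *Fix ε, $\gamma>0$ and a classifier $s$. If $K$ is large enough in terms of ε and γ, the following holds with probability at least $1-3/n$. For all integers $B\in[h^{1-d},h^{-d}]$ and all $s'\in\mathcal S(B)$,*

$$|\Phi(s')-\Phi(s)|\le\gamma Bh^d,\qquad\mathcal E(s')\le2\widehat{\mathcal E}(s')+Bh^d.$$

Choose $\gamma\le1$ with $(1+4LC_0M)\gamma\le c_1/2$. Then choose $\epsilon\le\min(\epsilon_1,\epsilon(\gamma))$, and finally $K$. Fix $s$, and work on the intersection of Ω with the event of Lemma 12.

Let $B=\max(\widehat B,h^{1-d})$, so that $Bh^d\le\widehat Bh^d+\sigma$. Let $s'$ take on each subcell the value of $\hat s$ at its center. If $\hat s$ differs at the centers of two adjacent cells, one of the two contains a zero of $\hat f$. On a cell with no zero, $\hat s$ is constant. Therefore $s'\in\mathcal S(B)$.

By Lemma 8, $s'$ and $\hat s$ agree outside a union of subcells of volume at most $\gamma Bh^d$. These subcells contain at most $2M\gamma nBh^d$ points. Hence

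$$|\Phi(\hat s)-\Phi(s)|\le(4LC_0M+1)\gamma Bh^d\le\tfrac{c_1}2\big(\widehat Bh^d+\sigma\big).$$

Inserting this in (8) yields $\widehat{\mathcal E}(\hat s)+\widehat Bh^d\le C(\Gamma(s)+\sigma)$. The second inequality of Lemma 12 now gives

$$\mathcal E(\hat s)\le\mathcal E(s')+MBh^d\le2\widehat{\mathcal E}(\hat s)+CBh^d\le C(\Gamma(s)+\sigma).$$

The excluded events have probability at most $4/n\le4\sigma$. Taking expectations and using $\sigma\le\omega(s,\sigma)$ proves (3). ■

## 5. Proof of Lemma 12 (sample error)

For the first inequality, we condition on all the $(X_i,I_i)$. We assume that each cell contains at most $2Mnh^d$ points, which fails with probability at most $1/n$.

**Increments.** Let $s',s''$ be fixed classifiers that agree outside a union of cells of volume $V$. The set $D=\{i:I_i=0,\ s'(X_i)\ne s''(X_i)\}$ has at most $2MnV$ elements. Condition also on the $\zeta_i$ with $i\notin D$.

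Reversing all the $\zeta_i$ with $i\in D$ exchanges $\Phi(s')$ and $\Phi(s'')$, so their difference has conditional mean zero. Reversing a single one changes the difference by at most $4LC_0/n$. The bounded differences inequality (McDiarmid, 1989) gives, for all $x>0$,

$$\mathbb P\Big(|\Phi(s')-\Phi(s'')|>C\sqrt{Vx/n}\Big)\le2e^{-x}.\tag{9}$$

**Coarse-graining.** Let $s'\in\mathcal S(B)$, and let $s_0\in\mathcal S_0(B)$ be an associated classifier. For $1\le j\le J$, let $s_j$ be the majority value of $s_0$ on each dyadic block of side $2^jh$, with ties broken as $+1$. Put $B_j=B2^{-j(d-1)}$, which is at least 1.

Consider a box of cells with at most $2^{j+1}$ cells along each side. Then

$$\#\{\text{cells of the minority sign}\}\le2^{j+2}\,\#\{\text{sign-changing faces inside the box}\}.\tag{10}$$

To see this, join each ordered pair of cells by the path that corrects one coordinate at a time. If the box has $N$ cells, each face lies on at most $2^{j+1}N$ paths. Every path between cells of opposite signs crosses a sign-changing face, and there are at least $N/2$ such paths for each minority cell.

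Applying (10) to each block shows that $s_j$ and $s_0$ differ on a volume at most $C2^jBh^d$. Next apply (10) to the union of two adjacent blocks with opposite majorities. This union contains at least $2^{j(d-1)}/8$ sign-changing faces of $s_0$, and each face is interior to at most $2d$ such unions. So $s_j$ changes sign across at most $CB_j$ faces between blocks.

These faces determine $s_j$ up to a global sign, and the grid has at most $dn$ faces. For given $B$ and $j<J$, there are therefore at most $n^{CB_j}$ possible pairs $(s_j,s_{j+1})$. Similarly, there are at most $n^{C_\epsilon B}$ possible pairs $(s',s_0)$.

**Chaining.** Apply (9) to each link of the chain $s',s_0,s_1,\dots,s_J,s$, with the following parameters.

| Link | $V$ | $x$ |
|---|---|---|
| $(s',s_0)$ | $Bh^d$ | $C_\epsilon B\log n$ |
| $(s_j,s_{j+1})$ | $C2^jBh^d$ | $CB_j\log n$ |
| $(s_J,s)$, where $s_J$ is constant on $\mathcal X$ | $1$ | $C\log n$ |

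There are at most $n$ values of $B$, and $J\le\log_2n$. With large enough constants, the union bound over all links costs at most $1/n$. For the last link, note that $h^{d/2}\le h\le Bh^d$. Summing along the chain gives

$$|\Phi(s')-\Phi(s)|\le C_\epsilon Bh^d\sqrt{\frac{\log n}{nh^d}}\ \sum_{j=0}^J2^{-j(d-2)/2}\le C_\epsilon Bh^d\sqrt{\frac{\Lambda_n}{nh^d}}.$$

This is at most $\gamma Bh^d$ for $K$ large.

**The second inequality.** We no longer condition. The binomial law gives $\mathbb E\exp(-n\widehat{\mathcal E}(s'))\le\exp(-n\mathcal E(s')/2)$. So $\mathcal E(s')\le2\widehat{\mathcal E}(s')+2x/n$ with probability at least $1-e^{-x}$. Take $x=C_\epsilon B\log n$, so that the union bound over $B$ and $s'$ costs at most $1/n$. For $K$ large, $2x/n\le Bh^d$. ■

## 6. Rates of Convergence (proof of Corollary 4)

Our examples use the following observation. Let $0<h\le1$, and let $s$ be constant on each side of a slab $\{x\in\mathcal X:y\le x_d\le y+w\}$ with $w\le h^\beta$. Suppose that the slab is a union of boxes with all sides at least $h$, on each of which $s$ is constant. Adding up the moduli of the boxes gives

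$$\omega(s,u)\le4\min(1,\sqrt du)+2w\min(1,\sqrt du/h)\le6\sqrt d\,u^\beta.\tag{11}$$

The upper bound in part 1 is (3) with $s=s^*$. The lower bound is the standard hypercube argument. Let $X$ be uniform, $h=1/\lceil(2n)^{1/d}\rceil$ and $w=h\lfloor h^{\beta-1}\rfloor\ge h^\beta/2$. Give independent uniform signs to the grid cubes of side $h$ in $\{x_d\le w\}$, and let $s^*=1$ on the rest of $\mathcal X$. Set $Y=s^*(X)$. By (11), all these distributions belong to $\mathcal P(\beta,q)$. Each cube contains no sample point with probability at least $1/2$, so every rule has average excess error at least $w/4$.

For part 2, take a grid of squares of side $\ell\asymp\sigma^{1/(\beta+1)}$, and let $s$ equal on each square the value of $s^*$ at its center. Wherever $s\ne s^*$ we have $|2\eta-1|\le C\ell^\beta$, so $\mathcal E(s)\le C\ell^{\beta(q+1)}$. The same bound on $|2\eta-1|$ holds on every square adjacent to a sign change of $s$. By the noise condition and $\rho\ge m$, there are at most $C\ell^{\beta q-2}$ such squares. Since $\beta q\le1$,

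$$\omega(s,\sigma)\le C\sigma(1+\ell^{\beta q-1})\le C\ell^{\beta(q+1)}.$$

The claim follows from (3). ■

## 7. The Lower Bound for Convex Losses (proof of Theorem 6)

Write $t=\log n$, and assume that $n$ is large. Dividing (1) by $|\phi'(0)|$, we may assume that $\phi'(0)=-1$ and $|\log\lambda|\le2t^2$. For the bandwidths considered, $k_\sigma\le n$. We write $\mathcal B(x,r)$ for a closed Euclidean ball.

### 7.1 The Distribution and the Optimality Conditions

Set

$$h=1/\lceil t^{11}/\sigma_*\rceil,\qquad\delta=\sigma_*^{\beta/(q+1)}t^{-10d},\qquad\ell=\delta^{q/d}/4.$$

Under $P_n$, $X$ is uniform on $\mathcal X$. The Bayes classifier equals $-1$ for $x_d<1/3$ and $+1$ for $x_d>1/3+h^\beta$. In the slab between these regions it is striped: $s^*(x)=(-1)^{\lfloor x_1/h\rfloor}$.

On the two cubes $W^-=[0,\ell]^d$ and $W^+=[1-\ell,1]^d$, let $2\eta-1=\delta s^*$. Elsewhere, let $2\eta-1=s^*/2$. By (11) and the inequality $2\ell^d\le\delta^q$, we have $P_n\in\mathcal P(\beta,q)$. Also, $\eta\in[1/4,3/4]$ and $\mathbb EY\to1/6$.

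Let $\hat f+b$ be a solution, with $b=0$ if there is no offset. Put $G=2\lambda(\hat f+b)$ and $\theta=2\lambda b$. The optimality conditions are

$$G=\theta+k_\sigma*\nu,\qquad\nu=\frac1n\sum_i\alpha_i\delta_{X_i},\qquad-Y_i\alpha_i\in\partial\phi\Big(\frac{Y_iG(X_i)}{2\lambda}\Big),\qquad\theta\sum_i\alpha_i=0.\tag{12}$$

Let $A=\max(\phi(1),\phi(-1))$. The subgradient inequality at $\pm1$, together with $\phi\ge0$, gives $|\alpha_i|\le A-\alpha_iG(X_i)/2\lambda$. Since $\int G\,d\nu=\|k_\sigma*\nu\|^2_{\mathcal H_\sigma}\ge0$, the measure ν has total variation at most $A$.

If $|\theta|>An$, then $G$ has constant sign, and its excess error is bounded below by a positive constant. We call the remaining solutions *admissible*. By (6), they satisfy

$$|G(x+iy)|\le2An\,e^{|y|^2/2\sigma^2}.\tag{13}$$

### 7.2 Solutions Are Rarely Very Small

Let $\Pi_\sigma=\frac1n\sum_iY_ik_\sigma(\cdot-X_i)$ and $r=\sigma t^4$. Call a sample *generic* if its points are distinct and, for all $x\in\mathcal X$ and $\sigma\in[n^{-1/d},1]$, the oscillation (maximum minus minimum) of $\Pi_\sigma$ on $\mathcal B(x,r/2)$ is at least $n^{-2}$.

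**Lemma 13** *Under $P_n$, the sample is generic with probability tending to 1.*

**Proof** With probability tending to 1, we have $\frac1n\sum_iY_i\ge1/10$, and every axis-parallel cube of side $tn^{-1/d}$ in $\mathcal X$ contains a sample point.

Suppose first that $\sigma>t^{-3}$. Every point at distance at least $r/2$ from $x$ is at distance at least $\sigma t^4/4$ from $\mathcal X$. So $\Pi_\sigma$ is $o(n^{-2})$ on the boundary of $\mathcal B(x,r/2)$, and its integral outside this ball is $o(1)$. Its total integral is $\frac1n\sum_iY_i\ge1/10$. Its maximum on the ball is therefore at least $ct^{-4d}$, which is enough.

Now fix $\sigma\le t^{-3}$ and $x$, and condition on the $X_i$. We can select $\lceil t^2\rceil$ sample points within distance $\sqrt d\,\sigma t^3$ of $x$, at mutual distances at least $\sigma t$. Changing the labels of a nonempty subset of them adds a function to $\Pi_\sigma$. This function has modulus at least $k_\sigma(0)/n\ge c/n$ at a selected point, and it is $o(n^{-2})$ on the boundary of $\mathcal B(x,r/4)$.

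Given the other labels, at most one labeling of the selected points can therefore make the oscillation on $\mathcal B(x,r/4)$ smaller than $2n^{-2}$. That labeling has probability at most $(3/4)^{t^2}$. Take a union bound over a grid of mesh $n^{-5}$ in $(x,\sigma)$. The result extends to all $(x,\sigma)$ because $|\partial_\sigma k_\sigma|\le Cn^2$. ■

**Lemma 14** *For a generic sample, every admissible $G$ satisfies*

$$\operatorname{Leb}\{y\in\mathcal X:|G(y)|<e^{-t^{10}}\}\le1/n.$$

**Proof** Fix $x\in\mathcal X$, and suppose that $|G|\le e^{-t^3}$ on $\mathcal B(x,r)$. By convexity and Definition 5, the subgradients of φ at $u$ are $-1+O(|u|^\kappa)$. So (12) gives $|\alpha_i-Y_i|\le Ce^{\kappa(2t^2-t^3)}$ for $X_i\in\mathcal B(x,r)$. On $\mathcal B(x,r/2)$ we then have

$$|G-\theta-\Pi_\sigma|\le Cne^{\kappa(2t^2-t^3)}+(A+1)ne^{-t^8/8}.$$

Thus $\Pi_\sigma$ is within $o(n^{-2})$ of a constant on this ball, which contradicts genericity. Hence $|G(x')|>e^{-t^3}$ for some $x'\in\mathcal B(x,r)$.

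We use Cartan's minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). Let $H$ be holomorphic on $|z|\le2e\varrho$, with $H(0)=1$ and $|H|\le e^S$, and let $0<\chi<1$. The theorem states that

$$\log|H(z)|\ge-\Big(2+\log\frac{3e}{2\chi}\Big)S$$

for $|z|\le\varrho$, outside a family of discs whose radii sum to at most $4\chi\varrho$.

For a real unit vector $w$, apply it to $H(z)=G(x'+zw)/G(x')$, with $\varrho=2r$ and $\chi=n^{-2}$. By (13), we can take $S=Ct^8$. So $|G|\ge e^{-t^{10}}$ on each segment of length $2r$ issuing from $x'$, outside a set of length $16rn^{-2}$. In polar coordinates, the exceptional subset of $\mathcal B(x,r)$ has volume at most $Cn^{-2}r^d$. Finally, cover $\mathcal X$ by $C\max(1,r^{-d})$ such balls and use $r\le t^4$. ■

### 7.3 Large Bandwidths Miss the Stripes

Let the sample be generic, and let $G$ be admissible with $\sigma\ge\sigma_*$. Cut the slab into segments parallel to $e_1$, of a common length in $[\sigma_*/2,\sigma_*]$. Apart from its two ends, each segment consists of at least $t^{11}/5$ periods of the stripes. By Lemma 14, the segments on which $|G|<e^{-t^{10}}$ everywhere fill a volume at most $1/n=o(h^\beta)$.

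On any other segment, pick $y$ with $|G(y)|\ge e^{-t^{10}}$. By (13), $|G(y+ze_1)|\le2e^2An$ for complex $|z|\le2\sigma_*$. By Jensen's formula, $G$ has at most $2t^{10}$ zeros on the segment. So $G$ has constant sign on all but a fraction $O(1/t)$ of the periods, and it is wrong on half of each such period. Therefore

$$\mathcal E(G)\ge h^\beta/8\ge c\,r_nt^{-11}.\tag{14}$$

### 7.4 Small Bandwidths Miss the Weak Signal

Write $W^+=W^-+v$. Place in $W^-$ disjoint half-open cubes $Q_1,\dots,Q_N$ of side $4t^{18}\sigma_*$, where $N=\lfloor\ell/(4t^{18}\sigma_*)\rfloor^d$. Since $\ell\ge\sigma_*^{1/2}t^{-10q}/4$, we have $N\ge n^c$. Since $n\delta^2=\sigma_*^{-d}t^{-20d}$, we also have

$$n\delta^2\ell^d=o(N).\tag{15}$$

Let $Q_j'$ be the cube concentric with $Q_j$ and of half its side, and let $V$ be the volume of $Q_j'$. Then $NV\ge c\ell^d$, and $nNV\to\infty$.

Let $E$ be the set of generic samples for which some admissible $G$ with $\sigma\le\sigma_*$ has the wrong sign on a volume at most $NV/10$ of $W^-\cup W^+$. This set is analytic, hence universally measurable. We show that its probability tends to 0.

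Let $P^0$ be obtained from $P_n$ by setting $\eta=1/2$ on $W^\pm$. For $\xi\in\{0,1\}^N$, let $T_\xi$ exchange by translation the labeled points of $Q_j$ and $Q_j+v$, for every $j$ with $\xi_j=1$. Each $T_\xi$ preserves the law of a sample from $P^0$.

Partition the range of $(\log\lambda,\log\sigma,\theta)$ into at most $e^{4t^{12}}$ boxes of side $e^{-t^{12}}$, and fix a sample. Suppose that its images under $T_\xi$ and $T_{\xi'}$ both lie in $E$, with witnesses $G$ and $G'$ whose parameters are in the same box. We claim that ξ and $\xi'$ differ in at most $N/4$ coordinates.

Let $\widetilde G=G'(\cdot+v)=\theta'+k_{\sigma'}*\tilde\nu$, and let $U=k_\sigma*(\nu-\tilde\nu)$. Because the parameters are close, both $G-\widetilde G$ and $G-(\lambda/\lambda')\widetilde G$ are uniformly within $Cne^{-t^{12}}$ of $U$.

Suppose that $\xi_j\ne\xi_j'$. Then the samples behind $G$ and $\widetilde G$ coincide on $Q_j$. At each sample point there, (12) and the monotonicity of $\partial\phi$ give

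$$(\alpha_i-\tilde\alpha_i)\Big(G(X_i)-\frac\lambda{\lambda'}\widetilde G(X_i)\Big)\le0.$$

So Lemma 9 applies to $\nu-\tilde\nu$ at each point of $Q_j'$, with $R=t^{18}$ and $\epsilon=Cne^{-t^{12}}$. It yields

$$|G-\widetilde G|\le Cne^{-t^{12}/2}<e^{-t^{10}}\quad\text{on }Q_j'.$$

At any $y\in Q_j'$ with $|G(y)|\ge e^{-t^{10}}$, the values $G(y)$ and $G'(y+v)$ thus have the same sign. Since $s^*(y)\ne s^*(y+v)$, one of these two predictions is wrong. Summing over $j$ and using Lemma 14,

$$V\cdot\#\{j:\xi_j\ne\xi_j'\}\le1/n+NV/5\le NV/4.$$

This proves the claim.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. For every sample, the fraction of ξ that map it into $E$ is therefore at most $e^{4t^{12}-N/8}$. By invariance, this number also bounds the probability of $E$ under $P^0$.

The likelihood ratio of a sample from $P_n$ with respect to $P^0$ has second moment $(1+2\delta^2\ell^d)^n$. The Cauchy–Schwarz inequality and (15) give

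$$P_n^{\otimes n}(E)^2\le\exp\big(2n\delta^2\ell^d+4t^{12}-N/8\big)\to0.$$

For a generic sample outside $E$, every admissible $G$ with $\sigma\le\sigma_*$ satisfies

$$\mathcal E(G)\ge\delta NV/10\ge c\,\delta^{q+1}=c\,r_nt^{-10d(q+1)}.$$

Together with (14) and Lemma 13, this proves Theorem 6 with $K'=10d(q+1)+1$. ■

## 8. The Case of SVM

Let $g=(2\eta-1)\rho$ and $\hat\rho=\frac1n\sum_ik_\sigma(\cdot-X_i)$. Suppose that $\sigma\le1$ and $n\sigma^d\ge\log n$. Bernstein's inequality and a union bound over a grid of mesh $n^{-3}$ show that, with probability at least $1-1/n$,

$$|\Pi_\sigma-k_\sigma*g|\le\tau\quad\text{and}\quad\hat\rho\le M+\tau\quad\text{on }\mathcal X,\qquad\tau=C\sqrt{\frac{\log n}{n\sigma^d}}.\tag{16}$$

In particular, $\hat\rho\le2\lambda$ on this event if $\lambda\ge M$ and $n\sigma^d/\log n$ is large enough.

### 8.1 Hinge Loss (proof of Theorem 7)

Work on the event (16), with $\sigma=\sigma_*$. The function $\Pi_\sigma/2\lambda$ is bounded by 1 on $\mathcal X$. It therefore satisfies (12) with $\alpha_i=Y_i$ and $\theta=0$, and equals $\hat f$.

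Use the cells of Section 4, of side $h\in(\sigma/2,\sigma]$. For a cell $Q$, let $s_Q$ be the majority value of $s^*$ on $Q$, let $g_Q$ be the mean of $|g|$ on $Q$, and put

$$D_Q=\sup_{x\in Q}\int k_\sigma(x-y)\,|s^*(y)-s_Q|\,dy.$$

For $x,x'\in Q$ we have $k_\sigma(x-y)\le Ck_{2\sigma}(x'-y)$. Averaging over the $x'\in Q$ with $s^*(x')=s_Q$, and then using (2), gives

$$h^d\sum_QD_Q\le C\omega(s^*,\sigma).$$

Since $k_\sigma(x-y)\ge ch^{-d}$ for $x,y\in Q$, we also have

$$\operatorname{Leb}(Q\cap\{s^*\ne s_Q\})\le Ch^dD_Q,\qquad s_Q\Pi_\sigma\ge cg_Q-MD_Q-\tau\quad\text{on }Q.$$

If $cg_Q>MD_Q+\tau$, the prediction on $Q$ is $s_Q$, and $Q$ contributes at most $Ch^dD_Q$ to the excess error. If $cg_Q\le2MD_Q$, it contributes at most $h^dg_Q\le Ch^dD_Q$.

The remaining cells have $g_Q\le C\tau$. Their union $S$ satisfies $\int_S|g|\le C'\tau P(X\in S)$. By Markov's inequality, $|2\eta-1|\le2C'\tau$ on at least half of the mass of $S$. The noise condition then gives $P(X\in S)\le C\tau^q$. Altogether,

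$$\mathcal E(\hat f)\le C(\sigma^\beta+\tau^{q+1})\le Cr_n(\log n)^{(q+1)/2}.$$

The complement of (16) adds at most $1/n$ to the expectation. ■

### 8.2 Ramp Loss

**Proposition 15** *If $\hat\rho(X_i)\le2\lambda$ for all $i$, a global minimizer of (1) for the ramp loss is obtained from one minimum cut in a graph with $n+2$ vertices.*

**Proof** The function $\tilde\phi(u)=1-u_+$ lies below the ramp loss and equals it for $u\le1$. It satisfies

$$\tilde\phi(Y_if(X_i))=\min_{s_i=\pm1}\{1-(Y_i+s_i)f(X_i)/2\}.$$

For fixed signs $s_i$, the optimal function is

$$f_s=\frac1{4\lambda n}\sum_i(Y_i+s_i)k_\sigma(\cdot-X_i).$$

The optimal signs maximize $\sum_{i,j}k_\sigma(X_i-X_j)(Y_i+s_i)(Y_j+s_j)$. A binary quadratic maximization with nonnegative pair couplings is a minimum cut problem (Greig et al., 1989). Finally, $|f_s(X_i)|\le\hat\rho(X_i)/2\lambda\le1$, so the two objectives agree at $f_s$. The optimal $f_s$ therefore also minimizes the ramp objective. ■

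## References

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Stat.*, 35:608–633, 2007.

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

I. Blaschzyk and I. Steinwart. Improved classification rates under refined margin conditions. *Electron. J. Stat.*, 12:793–823, 2018.

I. Blaschzyk and I. Steinwart. Improved classification rates for localized SVMs. *J. Mach. Learn. Res.*, 23, 2022.

J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.*, 34:251–270, 1973.

J. Ding and Z. Zhuang. Long range order for random field Ising and Potts models. arXiv:2110.04531, 2021.

D. S. Fisher, J. Fröhlich, and T. Spencer. The Ising model in a random magnetic field. *J. Stat. Phys.*, 34:863–870, 1984.

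N. García Trillos and R. Murray. A new analytical approach to consistency and overfitting in regularized empirical risk minimization. *Eur. J. Appl. Math.*, 28:886–921, 2017.

D. M. Greig, B. T. Porteous, and A. H. Seheult. Exact maximum a posteriori estimation for binary images. *J. R. Stat. Soc. B*, 51:271–279, 1989.

J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. In *COLT*, 2016.

A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

B. Ja. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, 1964.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Mach. Learn.*, 78:287–304, 2010.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inf. Theory*, 52:1335–1353, 2006.

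X. Shen, G. C. Tseng, X. Zhang, and W. H. Wong. On ψ-learning. *J. Amer. Statist. Assoc.*, 98:724–734, 2003.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Stat.*, 35:575–607, 2007.

R. Vert and J.-P. Vert. Consistency and convergence rates of one-class SVM and related algorithms. Preprint, June 2005, whose numbering is used here. Journal version: *J. Mach. Learn. Res.*, 7:817–854, 2006.

Z. Wang. A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204, 2026.

Y. Wu and Y. Liu. Robust truncated hinge loss support vector machines. *J. Amer. Statist. Assoc.*, 102:974–983, 2007.

D.-H. Xiang and D.-X. Zhou. Classification with Gaussians and convex loss. *J. Mach. Learn. Res.*, 10:1447–1468, 2009.
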